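\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\script}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Debt Limits for Wireless Peer-to-Peer Scheduling\\ in Large Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how much debt a wireless peer-to-peer network with tit-for-tat constraints must tolerate. There are $K$ users. Each sends and receives a bounded amount per slot and earns free credit at rate at least $\beta$. For i.i.d.\ topology states, $\beta>0$, and utility loss $\epsilon$ per user, the known drift-plus-penalty guarantee limits a user's debt to $O(K/(\beta\epsilon))$. We remove the factor $K$. Given only a bound $\tau$ on the memory of the topology process ($\tau=0$ in the i.i.d.\ case), our algorithm keeps every debt below $O((1+\tau)/(\beta\epsilon))$ on every sample path. Every user's long run rate is at most $O(\epsilon)$ below its rate in an optimal solution. A lower bound shows that this order is worst-case optimal in $\tau$, $\beta$, and $\epsilon$ when $K$ is sufficiently large. When $\beta=0$, the worst-case limit must grow at least as $\sqrt{\log K}/\epsilon$. A second algorithm needs no free credit, has debt limit $O(\epsilon^{-1}\log K\log(K/\epsilon))$, and delivers a $1-\epsilon$ fraction of each optimal rate in expectation. It assumes i.i.d.\ states with a known distribution, links that carry any whole number of packets up to their capacity, and a price of at most one upload per download.
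\end{abstract}

\section{Introduction}

Consider $K$ mobile users who download files from access points and from each other. To discourage free riding, user $k$ is charged $\alpha_k$ credits for each packet it receives. It earns one credit for each packet it sends, and it is given $\beta_k$ free credits per slot. A \emph{tit-for-tat constraint} requires its charges to be covered in the long run. Chances to upload and to download do not arrive together, so a scheduler must let users run into debt. The permitted debt is the amount that a user can consume and then leave without repaying. This paper asks how small it can be made while throughput stays near optimal.

We use the model of Neely \cite{neely-p2p} (see also \cite{neely-golubchik}\cite{neely-tmc}), where the debt of user $k$ is a \emph{reputation queue} $H_k(t)$. For i.i.d.\ topology states, the drift-plus-penalty algorithm of \cite{neely-p2p} comes within $B/V$ of the optimal total utility, where $V$ is a parameter. If $\beta=\min_k\beta_k$ is positive and the utilities have bounded slopes, Lemma 4 of \cite{neely-p2p} gives $H_k(t)\leq C_1+C_2V$ at all times. When per-user loads and utilities are of constant order, $B$ is of order $K$ and $C_2$ is of order $K/\beta$. A loss of $\epsilon$ per user therefore comes with a debt guarantee of order $K/(\beta\epsilon)$. This grows linearly with the population, and there is no guarantee when $\beta=0$.

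We prove three results, summarized here for per-user loads of constant order.
\begin{itemize}
\item For $\beta>0$, the debt limit $O((1+\tau)/(\beta\epsilon))$ is achievable (Theorem \ref{thm:main}). Here $\tau$ bounds the memory of the topology process, and no other statistics are used. The long run loss is $O(\epsilon)$ for each user separately.
\item On some networks, every causal algorithm with a small loss $\epsilon$ per user needs a debt limit of order at least $(1+\tau)\min[1/\beta,\sqrt{\log K}]/\epsilon$ (Theorem \ref{thm:lower}). Thus the first result has optimal order once $\log K$ is of order $1/\beta^2$.
\item For every $\beta\geq0$, the debt limit $O(\epsilon^{-1}\log K\log(K/\epsilon))$ is achievable with relative loss $\epsilon$ in each expected rate (Theorem \ref{thm:zero}). This assumes known i.i.d.\ statistics, $\alpha_k\leq 1$, and whole packets that can be withheld one at a time. A polylogarithmic gap to the lower bound remains in this case.
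\end{itemize}

Prior work on Lyapunov optimization \cite{sno-text} bounds the time average of the \emph{total} backlog, and \cite{huang-markov} extends this to Markov dynamics. Such bounds control a typical user at a typical time, whereas a debt limit concerns the worst user at the worst time. Backlog polylogarithmic in $1/\epsilon$ is possible under extra structure, with constants that depend on the instance \cite{neely-superfast}\cite{huang-lagrange}. Theorem \ref{thm:lower} rules this out for debt limits in general. For closed networks and scrip systems, Kanoria and Qian \cite{kanoria-qian} obtain, without statistics, a long run loss inversely proportional to the number of tokens in a given network. The closest size-independent guarantee is that of Waserhole and Jost \cite{waserhole} and Banerjee, Freund, and Lykouris \cite{bfl}, who achieve approximation ratio $1+(n-1)/m$ with $m$ units at $n$ stations. It uses known, independent Poisson demands and a product-form distribution, and one station may hold all the units. The wireless model allows many correlated transfers per slot. Our lower bound shows that no size-independent debt limit then exists without free credit.

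Our first algorithm runs drift-plus-penalty on virtual quantities and treats its output as a proposal. Such a separation appears in the shadow queues of \cite{bui} and in \cite{huang-lagrange}. The difficulty here is that refusing a download also denies credit to the sender, who may then be refused in turn. The main step is to show that these cascades remain small at every user.

\section{Basic Model}

Let $\script{N}$ be the finite set of devices and $\script{K}\subseteq\script{N}$ the set of $K$ users. The other devices are access points. On each slot $t\in\{0,1,2,\ldots\}$ the controller sees a topology state $\omega(t)\in\Omega$ and picks a non-negative matrix $\mu(t)\in\script{R}(\omega(t))$. The entry $\mu_{nk}(t)$ is the amount that device $n$ sends to user $k$. As in \cite{neely-p2p}, files are infinite, and a matrix remains in $\script{R}(\omega)$ when any of its entries are replaced by zero. We delete all links whose sender lacks the desired file, so in particular $\mu_{kk}=0$. Linear functions are assumed to have maximizers over $\script{R}(\omega)$ that are measurable in $\omega$.

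The download and upload amounts of a matrix $\mu$ are
\[ x_k(\mu)=\sum_{n\in\script{N}}\mu_{nk},\qquad y_k(\mu)=\sum_{m\in\script{K}}\mu_{km}. \]
Write $x_k(t)$, $y_k(t)$ for their values at $\mu(t)$, and let $\overline{x}_k(t)=\frac1t\sum_{s<t}x_k(s)$. The constants $\alpha_k,\beta_k$ are non-negative, and $\beta=\min_k\beta_k$. Let $b$ be a common upper bound on $x_k(\mu)$, $\alpha_kx_k(\mu)$, $y_k(\mu)$, and $\beta_k$, over all users and all feasible matrices.

\subsection{The Topology Process}

We say that $\omega(t)$ has \emph{memory at most $\tau$}, with steady state distribution $\pi$, if
\begin{equation}\label{eq:memory}
\left|\E\left[\sum_{s=t}^{t+n-1}\big(g(\omega(s))-\E_\pi g\big)\,\Big|\,\text{history before slot $t$}\right]\right|\leq\tau
\end{equation}
for all $t$, all $n$, and all functions $g:\Omega\to[0,1]$, which may depend on that history. We assume this throughout. The controller's random coins are independent of the topology process.

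An i.i.d.\ process has $\tau=0$, with arbitrary correlation between links in the same slot. Every finite irreducible Markov chain has finite $\tau$, and one may take $\tau$ to be twice the mixing time in the aperiodic case. Note that $\tau$ refers to the joint process. For $K$ independent copies of a fixed irreducible aperiodic walk it is $O(\log K)$.

Expanding the square and applying \eqref{eq:memory} to the cross terms gives
\begin{equation}\label{eq:variance}
\E\left[\Big(\sum_{s=t}^{t+n-1}\big(g(\omega(s))-\E_\pi g\big)\Big)^2\right]\leq(1+2\tau)n.
\end{equation}
In particular, time averages of bounded functions of $\omega(t)$ converge with probability 1.

\subsection{Optimization Objective}

A \emph{stationary policy} chooses $\mu(t)$ as a fixed function of $\omega(t)$ and fresh random coins. Let $\Gamma$ be the closure of the set of mean matrices of such policies under $\pi$. It is compact and convex. Given concave, continuous, non-decreasing utilities $\phi_k$, the problem is:
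\begin{align}
\text{Maximize:}\quad&\textstyle\sum_{k}\phi_k(x_k(f))\label{eq:p0}\\
\text{Subject to:}\quad&\alpha_kx_k(f)\leq\beta_k+y_k(f)\ \ \forall k\in\script{K},\qquad f\in\Gamma.\label{eq:p1}
\end{align}
Let $\phi^*$ be the optimal value. We call $x^*=x(f^*)$ an \emph{optimal rate vector} if $f^*$ is an optimal solution.

This is the time average problem of \cite{neely-p2p}. Indeed, for any algorithm and any rational weight matrix $w$, the value $\ip{w}{\mu(t)}$ is at most the maximum of $\ip{w}{\cdot}$ over $\script{R}(\omega(t))$. The time average of this maximum tends to $\max_{f\in\Gamma}\ip{w}{f}$. So, with probability 1, all limit points of the time average of $\mu(t)$ lie in $\Gamma$.

The reputation queues start at $H_k(0)=0$ and obey
\begin{equation}\label{eq:h-update}
H_k(t+1)=\max[H_k(t)+\alpha_kx_k(t)-\beta_k-y_k(t),0].
\end{equation}
An algorithm has \emph{debt limit $D$} if $H_k(t)\leq D$ for all $k$ and $t$ on every sample path. Unrolling \eqref{eq:h-update} shows that this is equivalent to
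\begin{equation}\label{eq:window}
\sum_{s=t}^{t+T-1}[\alpha_kx_k(s)-\beta_k-y_k(s)]\leq D\qquad\forall k,t,T.
\end{equation}
Thus tit-for-tat holds to within $D/T$ over every window of $T$ slots.

\section{The Dynamic Algorithm}\label{section:alg}

Suppose $\beta>0$. Fix $\epsilon\in(0,1)$ and define
\begin{equation}\label{eq:W}
W=\left\lceil\frac{b(2+7\tau)}{\beta\epsilon}\right\rceil.
\end{equation}
Group the slots into \emph{frames} of $W$ slots. Group the frames into \emph{epochs} $j=1,2,\ldots$, where epoch $j$ has $j^3$ frames.

\subsection{Virtual Queues}

Each user has two price queues $Q_k[j]$ and $J_k[j]$, initially zero. They follow the rule of \cite{neely-p2p}, with one update per epoch and with $V=\sqrt{j}$. They do not record actual transmissions, so their size has no bearing on debt.

At the start of epoch $j$, define the weights
\[ w_{nk}[j]=Q_k[j]+1_{\{n\in\script{K}\}}J_n[j]-\alpha_kJ_k[j]. \]
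Let $M_j(\omega)$ maximize $\ip{w[j]}{\mu}$ over $\mu\in\script{R}(\omega)$. Let $\gamma_k[j]$ maximize $\sqrt{j}\,\phi_k(\gamma)-Q_k[j]\gamma$ over $\gamma\in[0,b]$. At the end of the epoch, let $\hat m_j$ be the average of $M_j(\omega(t))$ over its slots, and set
\begin{align}
Q_k[j+1]&=\max\big[Q_k[j]+\gamma_k[j]-x_k(\hat m_j),0\big],\label{eq:q-update}\\
J_k[j+1]&=\max\big[J_k[j]+\alpha_kx_k(\hat m_j)-\beta_k-y_k(\hat m_j),0\big].\label{eq:j-update}
\end{align}

\subsection{The Propose-and-Suspend Algorithm}

The actual transmissions in epoch $j$ are chosen as follows.
\begin{itemize}
\item (Suspension) If $H_k(t)>3bW$ at the start of a frame, user $k$ is \emph{suspended} for that whole frame.
\item (Proposal) On each slot, draw $i$ uniformly from $\{1,\ldots,j\}$ and let $F(t)=M_i(\omega(t))$.
\item (Transmission) Set $\mu_{nk}(t)=0$ if $k$ is suspended, and $\mu_{nk}(t)=F_{nk}(t)$ otherwise. Update $H_k(t)$ by \eqref{eq:h-update}.
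\end{itemize}
A suspended user continues to upload. Suspension depends only on the user's own queue. Each slot needs at most two max-weight computations of the kind used in \cite{neely-p2p}.

\section{Algorithm Performance}

\begin{thm}\label{thm:main}
Suppose $\beta>0$ and the topology process has memory at most $\tau$. The algorithm of Section \ref{section:alg} satisfies:

(a) It has debt limit
\[ D=4bW\leq\frac{8b^2(2+7\tau)}{\beta\epsilon}. \]

(b) With probability 1, for every limit point $\overline{x}$ of $\overline{x}(t)$ there is an optimal rate vector $x^*$ such that
\[ \overline{x}_k\geq(1-\epsilon)x_k^*-\frac{\tau}{2+7\tau}\,\beta\epsilon^2\qquad\forall k\in\script{K}. \]
\end{thm}

If $\phi_k$ has slope at most $\nu_k$, part (b) gives long run utility at least $\phi^*-2b\epsilon\sum_k\nu_k$. The theorem itself needs no bound on slopes. Part (b) is a long run statement, and we make no claim that convergence is as fast as for the algorithm of \cite{neely-p2p}. The next four subsections give the proof.

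\subsection{Bound on Reputation Queues $H_k(t)$}

\begin{lem}\label{lem:cap}
For every sequence of topology states, $H_k(t)\leq4bW$ for all $k$ and $t$. Further, $H_k(t)\geq bW$ throughout any frame in which $k$ is suspended.
\end{lem}

\begin{IEEEproof}
In one slot, $H_k$ rises by at most $b$ and falls by at most $2b$. A user who is not suspended begins the frame at or below $3bW$, and so stays at or below $4bW$. The queue of a suspended user cannot rise. It begins above $3bW$ and falls by at most $2bW$ in the frame.
\end{IEEEproof}

\subsection{Bound on the Frequency of Suspension}

The next lemma uses a separate Lyapunov function for each user. We do not add the resulting inequalities. Instead we use only the one for the user who is suspended most often, and this is why $K$ does not appear.

\begin{lem}\label{lem:suspend}
Condition on the history before a stretch of $n$ frames. Suppose the proposals in this stretch come from a stationary policy whose mean $f$ satisfies $\alpha_kx_k(f)\leq\beta_k+y_k(f)+\zeta$ for all $k$, where $\zeta\geq0$. Let $p_k$ be the expected fraction of these frames in which $k$ is suspended. Then
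\begin{equation}\label{eq:pbound}
\max_kp_k\leq\frac1\beta\left[\frac{b(2+7\tau)}{W}+\zeta+\frac{4b}{n}\right].
\end{equation}
The expected download of user $k$ per slot is at least $(1-p_k)x_k(f)-p_kb\tau/W-b\tau/(nW)$.
\end{lem}

\begin{IEEEproof}
Define $\psi(z)=\min[\max[z,0],bW]$ and $\Psi(z)=\int_0^z\psi$. Then $\Psi(\max[z,0])=\Psi(z)$, and $\psi$ is 1-Lipschitz. Fix a user $k$ and a frame $\{t_0,\ldots,t_0+W-1\}$. Let $I_m$ indicate that user $m$ is suspended in this frame. Put $\psi_t=\psi(H_k(t))$ and
\[ Z(t)=(1-I_k)\alpha_kx_k(F(t))-\beta_k-y_k(F(t)). \]
The increment in \eqref{eq:h-update} equals $Z(t)+\sum_mI_mF_{km}(t)$ and has magnitude at most $2b$. Hence
\begin{equation}\label{eq:slot-drift}
\Psi(H_k(t+1))-\Psi(H_k(t))\leq\psi_tZ(t)+bW\sum_mI_mF_{km}(t)+2b^2.
\end{equation}
We sum over the frame and take expectations given the history before $t_0$.

Let $z=(1-I_k)\alpha_kx_k(f)-\beta_k-y_k(f)$. If $I_k=0$, then $z\leq\zeta$. If $I_k=1$, then $\psi_t=bW$ throughout the frame by Lemma \ref{lem:cap}. In both cases,
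\begin{equation}\label{eq:mean-part}
\sum_t\psi_tz\leq bW^2\big[\zeta-I_k(\beta_k+y_k(f))\big].
\end{equation}
Next, with all sums restricted to the frame,
\[ \sum_t\psi_t(Z(t)-z)=\psi_{t_0}\sum_t(Z(t)-z)+\sum_{s>t_0}(\psi_s-\psi_{s-1})\sum_{t\geq s}(Z(t)-z). \]
The factor $\psi_s-\psi_{s-1}$ is known before slot $s$ and has magnitude at most $2b$. After averaging over the coins of slot $t$, the variable $Z(t)$ is a function of $\omega(t)$ with $\pi$-mean $z$ and range of length at most $2b$. So \eqref{eq:memory} gives
\begin{equation}\label{eq:fluct-part}
\E\sum_t\psi_t(Z(t)-z)\leq2b\tau(bW+2bW)=6b^2W\tau.
\end{equation}
Since $0\leq\sum_mI_mF_{km}(t)\leq b$, it also gives
\begin{equation}\label{eq:lost-part}
\E\sum_t\sum_mI_mF_{km}(t)\leq W\sum_mf_{km}I_m+b\tau.
\end{equation}
Combining \eqref{eq:slot-drift}--\eqref{eq:lost-part} yields
\[ \frac{\E[\Psi(H_k(t_0+W))-\Psi(H_k(t_0))]}{bW^2}\leq\zeta-(\beta_k+y_k(f))I_k+\sum_mf_{km}I_m+\frac{b(2+7\tau)}{W}. \]
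Take expectations given the history before the stretch, average over the $n$ frames, and use $0\leq\Psi(H_k)\leq4b^2W^2$:
\[ (\beta_k+y_k(f))p_k\leq\sum_mf_{km}p_m+\zeta+\frac{b(2+7\tau)}{W}+\frac{4b}{n}. \]
Now choose $k$ with the largest $p_k$. Then $\sum_mf_{km}p_m\leq y_k(f)p_k$, which proves \eqref{eq:pbound}.

Finally, by \eqref{eq:memory}, the expected amount proposed for any user $k$ in the stretch is at least $nWx_k(f)-b\tau$. Given that $k$ is suspended in a frame, the expected amount cancelled in it is at most $Wx_k(f)+b\tau$. Subtracting proves the last claim.
\end{IEEEproof}

\subsection{Optimality of the Proposals}

Let $m_j=\E_\pi M_j(\omega)$. The proposals of epoch $j$ come from a stationary policy that is fixed when the epoch starts. Its mean is $f[j]=\frac1j\sum_{i\leq j}m_i\in\Gamma$. The next proof is the standard drift-plus-penalty argument \cite{sno-text}, applied to epochs.

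\begin{lem}\label{lem:learn}
With probability 1, every limit point of $f[j]$ is an optimal solution of \eqref{eq:p0}--\eqref{eq:p1}.
\end{lem}

\begin{IEEEproof}
Constants in this proof may depend on the network. By \eqref{eq:variance}, $\E\norm{\hat m_j-m_j}^2=O(j^{-3})$. So with probability 1 the series $\sum_jj\norm{\hat m_j-m_j}^2$ converges, and $\norm{\hat m_j-m_j}=o(j^{-1/2})$. Fix such a sample path and an optimal $f^*$. The weights are $O(j)$, and $m_j$ maximizes $\ip{w[j]}{\cdot}$ over $\Gamma$. Therefore
\[ \ip{w[j]}{\hat m_j}\geq\ip{w[j]}{f^*}-o(\sqrt j). \]
Let $L[j]=\frac12\sum_k(Q_k[j]^2+J_k[j]^2)$. Squaring \eqref{eq:q-update} and \eqref{eq:j-update} gives
\begin{align}
L[j+1]-L[j]&\leq O(1)+\sum_k(Q_k[j]\gamma_k[j]-J_k[j]\beta_k)-\ip{w[j]}{\hat m_j}\nonumber\\
&\leq o(\sqrt j)+\sum_kQ_k[j](\gamma_k[j]-x_k(f^*))\nonumber\\
&\leq o(\sqrt j)+\sqrt j\Big(\sum_k\phi_k(\gamma_k[j])-\phi^*\Big).\label{eq:dpp}
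\end{align}
The second line uses feasibility of $f^*$, and the third uses the choice of $\gamma_k[j]$.

By \eqref{eq:dpp}, $L[j]=O(j^{3/2})$, so the price queues are $o(j)$. Let $\overline\gamma_k[j]=\frac1j\sum_{i\leq j}\gamma_k[i]$. Summing the queue updates gives
\[ \overline\gamma_k[j]\leq x_k(f[j])+o(1),\qquad\alpha_kx_k(f[j])\leq\beta_k+y_k(f[j])+o(1). \]
Since $L[1]=0$ and $L\geq0$, summation by parts shows that $\sum_{i\leq j}(L[i+1]-L[i])/\sqrt i\geq0$. Then \eqref{eq:dpp} and Jensen's inequality give $\liminf_j\sum_k\phi_k(\overline\gamma_k[j])\geq\phi^*$. The result follows because the utilities are continuous and non-decreasing.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

Part (a) is Lemma \ref{lem:cap}, since the quantity rounded in \eqref{eq:W} exceeds 1.

For part (b), let $S_k[j]$ be the download of user $k$ in epoch $j$, and let $n_j=j^3W$. Apply Lemma \ref{lem:suspend} to this epoch, taking $\zeta$ to be the largest constraint violation of $f[j]$. This tends to zero by Lemma \ref{lem:learn}, so $p_k\leq\epsilon+o(1)$. Hence
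\[ \frac{\E[S_k[j]\mid\text{history before epoch $j$}]}{n_j}\geq(1-\epsilon)x_k(f[j])-\frac{\epsilon b\tau}{W}-o(1). \]
Let $t_j=n_1+\cdots+n_j$. The differences between $S_k[j]$ and its conditional mean are martingale differences bounded by $bn_j$, and $\sum_j(n_j/t_j)^2<\infty$. By the martingale strong law, their partial sums are $o(t_j)$ with probability 1. Thus
\[ \overline{x}_k(t_j)\geq(1-\epsilon)\,x_k\Big(\frac1{t_j}\sum_{i\leq j}n_if[i]\Big)-\frac{\epsilon b\tau}{W}-o(1). \]
The set of optimal solutions is compact and convex. By Lemma \ref{lem:learn}, it contains every limit point of the weighted average on the right. Times inside an epoch create no new limit points, because $n_j/t_j\to0$. Finally, $b/W\leq\beta\epsilon/(2+7\tau)$ by \eqref{eq:W}. \hfill$\blacksquare$

\section{A Lower Bound on the Debt Limit}

\begin{thm}\label{thm:lower}
Let $\beta\in[0,1]$, and let $\tau\geq0$ and $h\geq1$ be integers with $h\beta\leq1$ and $h2^{h^2}\leq K$. There is a network with $K$ users, $b=2$, memory at most $\tau$, and $\alpha_k=1$, $\beta_k=\beta$, $\phi_k(x)=x$ for all $k$, in which every causal algorithm with debt limit $D>0$ satisfies
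\[ \liminf_{t\to\infty}\frac1K\Big(\phi^*-\sum_k\E\,\overline{x}_k(t)\Big)\geq\frac1{1200}\min\left[1,\frac{(1+\tau)h}{D}\right]. \]
This holds even if the algorithm knows the statistics.
\end{thm}

Thus a loss of at most $\epsilon<1/1200$ per user requires $D\geq(1+\tau)h/(1200\epsilon)$. For $K\geq2$, the largest allowed $h$ has order $\min[1/\beta,\sqrt{\log K}]$. If $\beta>0$ and $K$ is large enough to allow $h=\lfloor1/\beta\rfloor$, this matches Theorem \ref{thm:main} up to an absolute constant.

\subsection{The Network}

Let $d=h^2$ and $K_0=h2^d$. The users are pairs $(j,v)$ with $j\in\{1,\ldots,h\}$ and $v\in\{-1,1\}^d$. They form $h$ layers, each a hypercube. There is one access point. The state $\omega=(i,\sigma)$ is uniform on $\{1,\ldots,d\}\times\{-1,1\}$, and is redrawn independently every $1+\tau$ slots. This process has memory at most $\tau$. There are two kinds of links.
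\begin{itemize}
\item (Vertical) User $(j,v)$ can always receive up to $j\beta$ from $(j+1,v)$, or from the access point if $j=h$.
\item (Horizontal) If $v_i=\sigma$, user $(j,v)$ can receive up to 1 from the user in layer $j$ whose label differs from $v$ only in coordinate $i$.
\end{itemize}
All links can operate together. At full capacity, user $(j,v)$ has $x-\beta-y=\sigma v_i$, which has mean zero. Full use is therefore feasible for \eqref{eq:p1} and is optimal. The loss of an algorithm is its average unused capacity.

For general $K$, take $\lfloor K/K_0\rfloor$ copies of this network driven by the same state, and give the remaining users no capacity. The copies contain at least $K/2$ users. So it suffices to show that each copy loses at least $(K_0/600)\min[1,(1+\tau)h/D]$.

\subsection{Proof of Theorem \ref{thm:lower}}

First suppose $\tau=0$. We may assume $D\geq h$, since a smaller debt limit is also a debt limit of $h$. Let $u_{nk}(t)\geq0$ be the unused capacity of link $(n,k)$, and let $U(t)$ be its total over the copy. Let $r_k(t)\geq0$ be the amount added by the maximum in \eqref{eq:h-update}. For any user weights $\lambda$, with weight zero at the access point,
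\begin{equation}\label{eq:balance}
\ip{\lambda}{H(t+1)-H(t)}=\sum_{j,v}\lambda_{jv}\sigma v_i+\sum_{(n,k)}u_{nk}(t)(\lambda_n-\lambda_k)+\ip{\lambda}{r(t)}.
\end{equation}

\emph{Step 1: Wasted credit.} Let $\ell_j=h+1-j$ and $\Lambda=2^d\sum_j\ell_j\geq K_0h/2$. Take $\lambda_{jv}=\ell_j$ in \eqref{eq:balance}. The first sum vanishes. Horizontal links have coefficient 0, and vertical links have coefficient $-1$. Because $H$ is bounded,
\begin{equation}\label{eq:waste}
\sum_{t<T}\sum_{j,v}\ell_jr_{jv}(t)=\sum_{t<T}\ \sum_{(n,k)\text{ vertical}}u_{nk}(t)+O(1),
\end{equation}
where $O(1)$ does not depend on $T$.

\emph{Step 2: Weights that follow the noise.} Let $\kappa=h/(15D)\leq1/15$. Define $g(t)\in\mathbb{R}^d$ by $g(0)=0$ and the following rule. When $\omega(t)=(i,\sigma)$, only coordinate $i$ changes:
\[ g_i(t+1)=(1-\kappa^2)g_i(t)+\kappa\sigma(1-g_i(t)^2). \]
All coordinates stay in $[-1,1]$, because $\kappa(1-z^2)\leq1-|z|$ on that interval. An update replaces the second moment $a$ of a coordinate by at most $(1-\kappa^2)a+\kappa^2(1-a)$. By induction, $\E g_i(t)^2\leq1/2$. Define
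\[ \lambda_{jv}(t)=\ell_j\sin\big(\ip{g(t)}{v}/h\big). \]
The quantity $\ip{\lambda(t)}{H(t)}$ is bounded, and its increment is
\begin{equation}\label{eq:product}
\ip{\lambda(t+1)-\lambda(t)}{H(t)}+\ip{\lambda(t+1)}{H(t+1)-H(t)}.
\end{equation}

\emph{Step 3: The first term of \eqref{eq:product}.} Given the past, the increment of $\ip{g(t)}{v}$ has mean $-\kappa^2\ip{g(t)}{v}/d$ and second moment at most $\kappa^2$. By Taylor's theorem,
\[ \big|\E[\lambda_{jv}(t+1)-\lambda_{jv}(t)\mid\text{past}]\big|\leq\ell_j\left(\frac{\kappa^2|\ip{g(t)}{v}|}{dh}+\frac{\kappa^2}{2h^2}\right). \]
The average of $|\ip{g(t)}{v}|$ over $v$ is at most $\norm{g(t)}_2\leq h$. Also, $H(t)$ is determined by the past and has entries in $[0,D]$. So the first term has expectation at least $-3\Lambda D\kappa^2/(2h^2)$.

\emph{Step 4: The second term of \eqref{eq:product}.} Use \eqref{eq:balance} with $\lambda=\lambda(t+1)$. Its first sum equals
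\[ \Lambda\sigma\sin(g_i(t+1)/h)\prod_{l\neq i}\cos(g_l(t)/h). \]
Averaging over $\sigma$ gives
\[ \Lambda\sin\left(\frac{\kappa(1-g_i(t)^2)}{h}\right)\cos\left(\frac{(1-\kappa^2)g_i(t)}{h}\right)\prod_{l\neq i}\cos\left(\frac{g_l(t)}{h}\right). \]
Each of the $d$ cosines is at least $1-1/(2d)$, so their product is at least $1/2$. Further, $\sin z\geq0.9z$ on $[0,1/15]$, and $\E(1-g_i(t)^2)\geq1/2$. The expectation of this sum is therefore at least $\Lambda\kappa/(5h)$.

The weights differ by at most $2\ell_j/h\leq2$ across a horizontal link and by at most 1 across a vertical link. Also $\lambda_{jv}\geq-\ell_j$. By \eqref{eq:waste}, the other two terms of \eqref{eq:balance}, summed over $t<T$, are at least $-2\sum_{t<T}U(t)-O(1)$.

\emph{Step 5: Conclusion.} Sum \eqref{eq:product} over $t<T$ and take expectations:
\[ 2\liminf_{T\to\infty}\frac1T\sum_{t<T}\E U(t)\geq\Lambda\left(\frac{\kappa}{5h}-\frac{3D\kappa^2}{2h^2}\right)=\frac{\Lambda}{150D}. \]
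The loss of the copy is thus at least $K_0h/(600D)$.

For $\tau>0$, sum \eqref{eq:balance} over each block of $1+\tau$ slots with a common state, and divide by $1+\tau$. This gives the same identity for the process $H((1+\tau)t)/(1+\tau)$, with $u$ and $r$ replaced by their block averages. The states of the blocks are i.i.d., so the argument above applies with $D/(1+\tau)$ in place of $D$. \hfill$\blacksquare$

\section{Extension to Networks without Free Credit}

When $\beta=0$, Theorem \ref{thm:lower} forces the debt limit to grow with $K$. This section shows that polylogarithmic growth suffices under three further assumptions:
\begin{itemize}
\item (A1) The states $\omega(t)$ are i.i.d.\ with a known distribution.
\item (A2) $\alpha_k\leq1$ for all $k$.
\item (A3) Feasible matrices have integer entries, and $b$ is a positive integer. If $\mu\in\script{R}(\omega)$, then every integer matrix between $0$ and $\mu$ is in $\script{R}(\omega)$.
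\end{itemize}
For $\beta=\tau=0$, the network of Theorem \ref{thm:lower}, restricted to whole packets, meets these assumptions and has the same optimum. So the lower bound applies to this class.

\begin{thm}\label{thm:zero}
Assume (A1)--(A3), with any $\beta_k\geq0$. For every optimal rate vector $x^*$ and every $\epsilon\in(0,1)$, there is a causal algorithm with debt limit
\[ D=O\left(\frac b\epsilon\,\log(2K)\,\log\frac{2bK}{\epsilon}\right) \]
such that $\E\,\overline{x}_k(t)\geq(1-\epsilon)x_k^*$ for all $k$ and all $t\geq1$. The implied constant is absolute.
\end{thm}

The algorithm follows a virtual account that is driven by linear feedback and is rarely large. When the account does become large, real transmissions stop. They are made up later in a safe order.

\subsection{The Virtual Account}

By (A3) there are finitely many possible sets $\script{R}(\omega)$. Hence some stationary policy has an optimal mean $f$ with $x(f)=x^*$. Let $F$ denote its proposal on a slot. Merge the access points into one sender, labeled $0$. Define
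\[ c_k=\max[\alpha_kx_k^*-y_k(f),0],\qquad s_k=\max[y_k(f)-\alpha_kx_k^*,0]. \]
Then $c_k\leq\beta_k$, $c_k+s_k\leq b$, and
\begin{equation}\label{eq:qk}
q_k:=\alpha_kx_k^*+s_k=y_k(f)+c_k\leq b.
\end{equation}
The account $G\in\mathbb{R}^K$ changes by three kinds of \emph{moves}. We set $G_0=0$ and omit moves that have no effect on either the account or the data delivered.
\begin{itemize}
\item A \emph{transfer} $(n,k)$ adds $\alpha_k$ to $G_k$, and subtracts 1 from $G_n$ if $n$ is a user. It stands for one packet sent from $n$ to $k$.
\item A \emph{grant} at $k$ subtracts $c_k$ from $G_k$.
\item A \emph{forfeit} at $k$ adds $s_k$ to $G_k$.
\end{itemize}
With an absolute constant $C$ given in the Appendix, put
\[ \delta=\frac\epsilon4,\quad\theta=\frac1{\ln(eK)},\quad m=2\ln\frac{24bK^2}{\epsilon},\quad R=\frac{C^2bm}{\delta\theta},\quad\eta=\frac\delta R. \]
Start from $G(0)=0$. At virtual step $i$, compute
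\[ a_n=\max\big[1-\delta,\eta\norm{G(i)}_\infty\big]+\eta G_n(i)\geq0,\qquad n\in\script{K}\cup\{0\}. \]
Round $a_n$ randomly to a neighboring integer $N_n$ with mean $a_n$. Take a fresh proposal $F$, independent of the rounding. Form $G(i+1)$ by applying $N_nF_{nk}$ transfers on each link $(n,k)$, together with $N_k$ grants and $N_0$ forfeits at each user $k$. Note that
\[ N_n\leq A(i):=2+2\eta\norm{G(i)}_\infty. \]
Call step $i$ \emph{good} if $\norm{G(i)}_\infty\leq R$, and \emph{bad} otherwise. At a good step, $a_n\in[1-2\delta,1]$ and $N_n\in\{0,1\}$.

\begin{lem}\label{lem:moment}
For every $i$ we have $(\E\norm{G(i)}_\infty^m)^{1/m}\leq R/e$. Consequently, step $i$ is bad with probability at most $e^{-m}$, and $\E A(i)^2\leq16$.
\end{lem}

\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

\subsection{Reordering the Moves}

The next statement is a rearrangement lemma of Steinitz type.

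\begin{lem}\label{lem:order}
Suppose a finite list of moves leads from one point of $[-\rho,\rho]^K$ to another. Then the list can be ordered so that all intermediate points lie in $[-\rho-b,\rho+b]^K$.
\end{lem}

\begin{IEEEproof}
Choose the moves one at a time. If some coordinate exceeds $\rho$, choose a remaining move that lowers it. One exists because its final value is at most $\rho$. Otherwise let $S=\{k:G_k<-\rho\}$, and choose a remaining move that lowers no coordinate in $S$. If moves remained but none qualified, each would be a grant in $S$ or a transfer from a user in $S$. By (A2), none of these increases $\sum_{k\in S}G_k$. That sum would then end below $-\rho|S|$, a contradiction.

A coordinate is lowered only when it is at least $-\rho$, so it never falls below $-\rho-b$. For the upper bound, consider $\sum_k\lceil\max[G_k-\rho,0]\rceil$. A move chosen by the second rule takes this sum from 0 to at most $b$. A transfer chosen by the first rule lowers one term by 1 and raises another by at most 1, and a grant raises no term. So the sum never exceeds $b$.
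\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:zero}}

Each virtual step uses one real slot, which supplies its proposal $F$. At a good step, transmit $\mu_{nk}=N_nF_{nk}$, and regard all moves of the step as executed. At a bad step, transmit nothing and add the moves to a list. When the account returns to $[-R,R]^K$, pause the virtual process and execute the list one move at a time. A transfer $(n,k)$ waits for a slot whose proposal has $F_{nk}\geq1$, and then sends that single packet. A grant or forfeit takes one idle slot.

A good step changes each coordinate by at most $2b$. Thus each list leads between two points of the box with $\rho=R+2b$, and we execute it in the order given by Lemma \ref{lem:order}. Let $\hat G(t)$ be the sum of the moves executed before slot $t$. Then $\norm{\hat G(t)}_\infty\leq R+3b$ at all times. Since $c_k\leq\beta_k$ and $s_k\geq0$, every slot satisfies
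\[ \alpha_kx_k(t)-\beta_k-y_k(t)\leq\hat G_k(t+1)-\hat G_k(t). \]
So \eqref{eq:window} holds with $D=2R+6b$, which has the stated order.

It remains to count the slots not spent on good steps. Given the past, a bad step $i$ creates on average at most $A(i)f_{nk}$ transfers on link $(n,k)$. Each takes expected time $1/\Pr[F_{nk}\geq1]\leq b/f_{nk}$ to execute. There are at most $K^2$ links, and the step creates at most $KA(i)$ grants and forfeits. Including its own slot, the step is therefore charged at most $3bK^2A(i)$ slots in conditional expectation. By Lemma \ref{lem:moment} and the Cauchy--Schwarz inequality,
\[ \E\big[3bK^2A(i)1_{\{i\text{ is bad}\}}\big]\leq12bK^2e^{-m/2}=\epsilon/2. \]
Each of the first $t$ slots is either a good step or is charged to a bad step $i<t$. So the expected number of good steps among them is at least $(1-\epsilon/2)t$. Whether a slot is a good step is known before its state is seen. In such a slot, user $k$ receives on average $\sum_na_nf_{nk}\geq(1-\epsilon/2)x_k^*$. Hence $\E\,\overline{x}_k(t)\geq(1-\epsilon/2)^2x_k^*\geq(1-\epsilon)x_k^*$. \hfill$\blacksquare$

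\section{Conclusions}

The prices that guide a peer-to-peer scheduler can be kept separate from the debts of its users. With bounded per-user loads, free credit $\beta>0$, and topology memory $\tau$, a local suspension rule then gives a debt limit of order $(1+\tau)/(\beta\epsilon)$. This order is worst-case optimal for large populations. Without free credit, correlated contacts can force the limit to grow with the population, but under (A1)--(A3) polylogarithmic growth suffices. The exact order at $\beta=0$ is left open, as is the question of whether Theorem \ref{thm:zero} extends to unknown statistics.

\section*{Appendix --- Proof of Lemma \ref{lem:moment}}

The proof charges the noise that reaches a user to the decrease of an entropy-like function along a diffusion. A related entropy dissipation idea is used for undirected electrical networks by Gurel-Gurevich, Nachmias, and Sachdeva \cite{ggns}, who sharpen a theorem of Schild, Rao, and Srivastava \cite{srs}. We prove the directed version needed here from scratch.

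Write $\norm{X}_m=(\E|X|^m)^{1/m}$ for a random variable $X$. We use the Rosenthal--Burkholder inequality in the form of \cite[Theorem 4.1, (4.2)]{pinelis}, where the real case is credited to Hitczenko. There is an absolute constant $C_0\geq1$ such that, for real martingale differences $d_j$ and $m\geq2$,
\begin{equation}\label{eq:rosenthal}
\Big\|\sum_jd_j\Big\|_m\leq C_0\left(\sqrt m\,\Big\|\Big(\sum_j\E[d_j^2\mid\text{past}]\Big)^{1/2}\Big\|_m+m\,\Big\|\max_j|d_j|\Big\|_m\right).
\end{equation}
Take $C=48e^2C_0$. Then $\eta b\leq1/2$. Note also that $m\geq\max[4,\ln K]$.

\emph{Step 1: Linear dynamics.} By \eqref{eq:qk}, the term common to all $a_n$ contributes nothing to the mean increment of $G$. Hence $\E[G(i+1)\mid\text{past}]=PG(i)$, where
\[ P_{kk}=1-\eta q_k,\qquad P_{kn}=\eta\alpha_kf_{nk}\quad(n\in\script{K},\ n\neq k). \]
The matrix $P$ is non-negative with row sums at most 1. Let $\xi(i)=G(i+1)-PG(i)$. Fix a user $v$, and let $p^{(j)}$ be row $v$ of $P^j$. Then
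\begin{equation}\label{eq:duhamel}
G_v(i)=\sum_{l<i}\ip{p^{(i-1-l)}}{\xi(l)},
\end{equation}
which is a sum of martingale differences.

\emph{Step 2: The noise of one step.} Let $p\geq0$ be a row vector with $\sum_kp_k\leq1$, and put $p_0=0$. Give each move type $o$ an amount $F_o$, with mean $f_o$, and a pair $(u_o,w_o)$:
\[
\begin{array}{lll}
\text{transfer }(n,k):&F_o=F_{nk},&(u_o,w_o)=(\alpha_kp_k,\,p_n),\\
\text{grant at }k:&F_o=c_k,&(u_o,w_o)=(0,\,p_k),\\
\text{forfeit at }k:&F_o=s_k,&(u_o,w_o)=(p_k,\,0).
\end{array}
\]
Let $z_o=\max[u_o,w_o]$. Omitting terms with $z_o=0$, define
\[ \script{E}(p)=\sum_of_o\,\frac{(u_o-w_o)^2}{z_o^{1-\theta}}. \]
We have $|\ip{p}{G(i+1)-G(i)}|\leq A(i)\sum_oF_o|u_o-w_o|$. The amounts that involve any one user total at most $3b$. Therefore $\sum_oF_o|u_o-w_o|\leq3b$, and H\"older's inequality gives
\[ \sum_oF_oz_o^{1-\theta}\leq3b\sum_kp_k^{1-\theta}\leq3bK^\theta\leq9b. \]
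By the Cauchy--Schwarz inequality, $(\sum_oF_o|u_o-w_o|)^2\leq9b\sum_oF_o(u_o-w_o)^2/z_o^{1-\theta}$. Since $\xi(i)$ is the centered increment of $G$,
\begin{equation}\label{eq:noise}
|\ip{p}{\xi(i)}|\leq6bA(i),\qquad\E[\ip{p}{\xi(i)}^2\mid\text{past}]\leq9bA(i)^2\script{E}(p).
\end{equation}

\emph{Step 3: Dissipation.} Let $r=1+\theta$ and $p'=pP$. We claim that
\begin{equation}\label{eq:dissipate}
\sum_n(p'_n)^r\leq\sum_np_n^r-\frac{\eta\theta}4\script{E}(p).
\end{equation}
Let $\script{O}_n$ consist of the transfers from user $n$ and the grant at $n$. These have $w_o=p_n$, and their means add to $q_n$ by \eqref{eq:qk}. So $p'_n$ is the convex combination
\[ p'_n=(1-2\eta q_n)p_n+\sum_{o\in\script{O}_n}2\eta f_o\,\frac{u_o+w_o}2. \]
The second derivative of $z^r$ is at least $\theta z_o^{\theta-1}$ on $(0,z_o]$. Hence
\[ 2\Big(\frac{u_o+w_o}2\Big)^r\leq u_o^r+w_o^r-\frac\theta4\frac{(u_o-w_o)^2}{z_o^{1-\theta}}. \]
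Jensen's inequality now gives
\begin{equation}\label{eq:one-node}
(p'_n)^r\leq(1-\eta q_n)p_n^r+\eta\sum_{o\in\script{O}_n}f_o\left[u_o^r-\frac\theta4\frac{(u_o-w_o)^2}{z_o^{1-\theta}}\right].
\end{equation}
Let $\script{O}_0$ contain the remaining move types, namely forfeits and transfers from sender 0. Since $\alpha_k^r\leq\alpha_k$, equation \eqref{eq:qk} yields
\[ \sum_{n\in\script{K}}\sum_{o\in\script{O}_n}f_ou_o^r\leq\sum_kq_kp_k^r-\sum_{o\in\script{O}_0}f_ou_o^r. \]
For $o\in\script{O}_0$ we have $w_o=0$, so $f_ou_o^r$ is exactly its term in $\script{E}(p)$. Summing \eqref{eq:one-node} over users and using $\theta/4\leq1$ proves \eqref{eq:dissipate}. Telescoping gives
\begin{equation}\label{eq:total}
\sum_{j\geq0}9b\,\script{E}(p^{(j)})\leq36b^2Y,\qquad Y:=\frac1{\eta\theta b}=\frac{C^2m}{\delta^2\theta^2}.
\end{equation}

\emph{Step 4: Moments.} Fix a horizon $I$. Let $M=\max_{i\leq I}\big\|\norm{G(i)}_\infty\big\|_m$, which is finite because each $G(i)$ is bounded. Put $\overline A=2+2\eta M$, so that $\norm{A(i)}_m\leq\overline A$ for $i\leq I$. Let $d_l$ be the terms of \eqref{eq:duhamel} for some $i\leq I$. By \eqref{eq:noise}, \eqref{eq:total}, and Minkowski's inequality in $L^{m/2}$,
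\[ \Big\|\Big(\sum_l\E[d_l^2\mid\text{past}]\Big)^{1/2}\Big\|_m\leq6b\overline A\sqrt Y. \]
Similarly,
\[ \E\max_l|d_l|^m\leq\sum_l\E\big[(6bA(l))^{m-2}d_l^2\big]\leq(6b\overline A)^mY. \]
Since $Y\geq16m$ and $(16m)^{1/m}\leq4$, we have $mY^{1/m}\leq\sqrt{mY}$. So \eqref{eq:rosenthal} gives $\norm{G_v(i)}_m\leq12C_0b\overline A\sqrt{mY}$ for each user $v$. Taking the maximum over users inside the norm costs a factor of at most $K^{1/m}\leq e$. Therefore
\[ M\leq24eC_0b\sqrt{mY}\,(1+\eta M)=\frac R{2e}(1+\eta M)=\frac R{2e}+\frac{\delta M}{2e}. \]
It follows that $M\leq R/e$ for every horizon. The remaining claims follow from Markov's inequality and from $\norm{A(i)}_2\leq2+2\delta/e\leq4$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{neely-p2p}
M.~J. Neely, ``Wireless peer-to-peer scheduling in mobile networks,'' arXiv:1202.4451, 2012.

\bibitem{neely-golubchik}
M.~J. Neely and L.~Golubchik, ``Utility optimization for dynamic peer-to-peer networks with tit-for-tat constraints,'' \emph{Proc. IEEE INFOCOM}, 2011.

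\bibitem{neely-tmc}
M.~J. Neely, ``Optimal peer-to-peer scheduling for mobile wireless networks with redundantly distributed data,'' \emph{IEEE Trans. Mobile Computing}, 2014.

\bibitem{sno-text}
M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{huang-markov}
L.~Huang and M.~J. Neely, ``Max-weight achieves the exact $[O(1/V),O(V)]$ utility-delay tradeoff under Markov dynamics,'' arXiv:1008.0200, 2010.

\bibitem{neely-superfast}
M.~J. Neely, ``Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks,'' \emph{IEEE J. Selected Areas in Communications}, 2006.

\bibitem{huang-lagrange}
L.~Huang and M.~J. Neely, ``Delay reduction via Lagrange multipliers in stochastic network optimization,'' \emph{IEEE Trans. Automatic Control}, 2011.

\bibitem{kanoria-qian}
Y.~Kanoria and P.~Qian, ``Blind dynamic resource allocation in closed networks via mirror backpressure,'' arXiv:1903.02764, 2019.

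\bibitem{waserhole}
A.~Waserhole and V.~Jost, ``Pricing in vehicle sharing systems: Optimization in queuing networks with product forms,'' \emph{EURO J. Transportation and Logistics}, 2016.

\bibitem{bfl}
S.~Banerjee, D.~Freund, and T.~Lykouris, ``Pricing and optimization in shared vehicle systems: An approximation framework,'' arXiv:1608.06819, 2016.

\bibitem{bui}
L.~Bui, R.~Srikant, and A.~Stolyar, ``Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing,'' \emph{Proc. IEEE INFOCOM}, 2009.

\bibitem{ggns}
O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva, ``A tight bound on localization of electrical flows,'' preprint, 2026.

\bibitem{srs}
A.~Schild, S.~Rao, and N.~Srivastava, ``Localization of electrical flows,'' \emph{Proc. ACM-SIAM SODA}, 2018.

\bibitem{pinelis}
I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Annals of Probability}, vol.~22, no.~4, pp.~1679--1706, 1994. arXiv:1208.2200.

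\end{thebibliography}
\end{document}
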